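# Convergence Rates of the Metric Projector Neural Network for Degenerate SOCCVI Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— The metric projector neural network for the second-order cone constrained variational inequality (SOCCVI) is known to be exponentially stable at a Karush–Kuhn–Tucker (KKT) point satisfying the second-order sufficient condition (SOSC), strict complementarity, and constraint nondegeneracy. We keep the SOSC and remove the other two assumptions. If the derivatives of the data are locally Lipschitz, every trajectory starting near the KKT point converges to a KKT point with the same primal component, and the primal error is $O(t^{-\gamma})$ for some $\gamma>1/4$. The constant $1/4$ is best possible. The KKT point itself is an exponentially stable equilibrium if and only if the strict Robinson constraint qualification holds. Under strict complementarity, nearby trajectories converge exponentially with no constraint qualification. Under the strong SOSC, the worst-case rate is determined by the order of an error bound for the multiplier set. A monotone affine example shows that this last statement can fail under the SOSC alone.**

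***Index Terms*— Error bound, exponential stability, metric projector, neural network, second-order cone, second-order sufficient condition, variational inequality.**

## I. Introduction

Variational inequalities provide a common form for optimization and equilibrium problems, and second-order cones arise in them whenever a constraint involves a Euclidean norm. The second-order cone constrained variational inequality (SOCCVI) asks for a point $x$ in

$$\mathcal X=\{x\in\mathbb R^n\mid h(x)=0,\ -g(x)\in\mathcal K\}$$

such that

$$\langle F(x),x'-x\rangle\ge0\quad\forall x'\in\mathcal X.\tag{1}$$

Here $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_p}\subseteq\mathbb R^m$ and $\mathcal K^{m_i}=\{(u_0,\bar u)\mid\|\bar u\|\le u_0\}$. We assume that $F:\mathbb R^n\to\mathbb R^n$ is $C^1$ and that $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$. We do not assume that $F$ is monotone or a gradient.

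Several neural networks for (1) and for second-order cone programs are gradient systems of a squared Karush–Kuhn–Tucker (KKT) residual [1]–[5]. The network of Sun, Fu, Alcantara, and Chen [1] is built on the smoothed metric projector. Their main result [1, Th. 3] is that the Jacobian of the residual is nonsingular under the second-order sufficient condition (SOSC), strict complementarity, and constraint nondegeneracy. From this they obtain exponential stability [1, Th. 1].

Nonsingularity can also be obtained without strict complementarity. At local minimizers of second-order cone programs, nonsingularity of all generalized Jacobians corresponds to the strong SOSC together with nondegeneracy, that is, to strong regularity [6]–[8]; see [9] for strong regularity beyond optimization. This approach cannot reach degenerate constraints.

Two other lines of work are closer to ours. Linear error bounds for the KKT residual hold under the SOSC together with the strict Robinson constraint qualification (SRCQ) [10], or with calmness of the multiplier mapping [11], [12]. Such bounds concern the size of the residual, whereas the network is driven by the gradient of its square. Gradient inequalities are available for subanalytic functions [13]. At an isolated minimizer they are tied to growth [14], [15] and, for semiconvex functions, to exponential stability [16]. Our merit function need not be subanalytic or semiconvex, and its minimizers need not be isolated.

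In this article, we analyze the network of [1] near a KKT point satisfying the SOSC. Theorem 2 and Corollary 1 give the following results.

1) If the derivatives of the data are locally Lipschitz, the network is stable and all nearby trajectories converge. The primal error is $O(t^{-\gamma})$ for some $\gamma>1/4$, and $1/4$ cannot be replaced by a larger constant.
2) The KKT point is exponentially stable in the usual sense if and only if the SRCQ holds. Under strict complementarity, with no constraint qualification, trajectories converge exponentially, possibly to another multiplier. Hence either of the two additional assumptions in [1] suffices by itself for exponential convergence.
3) Under the strong SOSC, an error bound of order $q$ for the multiplier set is equivalent to exponential convergence if $q=1$, and to the rate $t^{-1/(4q-4)}$ if $q>1$. The order $q=2^p$ is always available.

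Section II contains the required properties of the smoothed projector. Section III describes the model and gives a stability criterion that uses no second-order condition. The main theorem is proved in Section IV. Section V gives examples showing its sharpness and its limits.

## II. Preliminaries

We first consider a single cone $\mathcal K^m$; see [17] for background. The Jordan product is $u\circ d=(\langle u,d\rangle,u_0\bar d+d_0\bar u)$, with identity $e=(1,0)$. Each $u$ has the spectral decomposition $u=\omega_1c_1+\omega_2c_2$, where

$$\omega_j=u_0+(-1)^j\|\bar u\|,\qquad c_j=\tfrac12\big(1,(-1)^j\bar u/\|\bar u\|\big).$$

If $\bar u=0$, any unit vector may replace $\bar u/\|\bar u\|$. The functions $\omega_j$ are $\sqrt2$-Lipschitz and monotone for the order defined by $\mathcal K^m$. The map $d\mapsto u\circ d$ has eigenvalue $\omega_j$ on $c_j$ and eigenvalue $u_0$ on $\{c_1,c_2\}^\perp$. For $m=1$ there is one spectral value, with spectral vector $1$.

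Let $R=\operatorname{diag}(1,-I)$. If $d=\beta_1c_1+\beta_2c_2+d_\perp$ with $d_\perp\perp c_1,c_2$, then

$$\langle d,Rd\rangle=\beta_1\beta_2-\|d_\perp\|^2.\tag{2}$$

Complementary vectors satisfy

$$\mathcal K^m\ni Y\perp\lambda\in\mathcal K^m,\quad Y\ne0\quad\Longrightarrow\quad\lambda=(\lambda_0/Y_0)RY.\tag{3}$$

The smoothed projector is

$$\Phi(\varepsilon,u)=\tfrac12\Big(u+\sqrt{\varepsilon^2e+u^2}\Big),\qquad\varepsilon\in\mathbb R,$$

and $\Phi(0,\cdot)$ is the metric projector $\Pi$ onto the cone. The map $\Phi$ is semialgebraic and globally Lipschitz. It is analytic wherever the numbers $a_j=(\varepsilon^2+\omega_j^2)^{1/2}$ are positive.

Put $P=\Phi(\varepsilon,u)$ and $Q=P-u$, so that $P\circ Q=\varepsilon^2e/4$. For $\varepsilon\ne0$, let $b=\partial_\varepsilon\Phi$ and $V=J_u\Phi$. Differentiating the last identity gives $(P+Q)\circ Vd=P\circ d$ and $(P+Q)\circ b=\varepsilon e/2$. Thus $V$ is symmetric and

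$$Vc_j=\frac12\Big(1+\frac{\omega_j}{a_j}\Big)c_j,\qquad Vd_\perp=\frac{P_0}{P_0+Q_0}d_\perp,\qquad b=\sum_j\frac{\varepsilon}{2a_j}c_j.\tag{4}$$

On the product cone $\mathcal K$, all operations act blockwise. Let $\partial\Phi(\varepsilon,u)$ be the convex hull of the limits of $(b,V)$ along sequences $(\varepsilon_k,u_k)\to(\varepsilon,u)$ with $\varepsilon_k\ne0$. This mapping is bounded and has a closed semialgebraic graph.

*Lemma 1:* Every $(b,V)\in\partial\Phi(\varepsilon,u)$ has the following properties in each block.

1) $0\preceq V\preceq I$ and $bb^{\mathrm T}\preceq V-V^2$.
2) $(I-V)P=VQ=\varepsilon b/2$. In particular, $P=Vu+\varepsilon b$.
3) $Q\circ Vd=P\circ(I-V)d$ for all $d$.

*Proof:* For $\varepsilon\ne0$, these follow from (4) and the identities preceding it. For 1), note that the eigenvalue of $V-V^2$ on $c_j$ is $(\varepsilon/2a_j)^2$, so that $b=\pm(V-V^2)^{1/2}e$. All three properties are preserved by limits and convex combinations. ■

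The next lemma is a form of semismoothness that is uniform in the base point. The squaring argument is familiar from the study of the matrix absolute value [18].

*Lemma 2:* Let $\hat u\ne0$ belong to one block, and let $\theta$ be the least modulus of its nonzero spectral values. If $\delta=\|(\varepsilon,u-\hat u)\|<\theta/4$ and $(b,V)\in\partial\Phi(\varepsilon,u)$, then

$$\|\Pi(\hat u)-V\hat u\|\le C\delta^2/\theta,$$

where $C$ is an absolute constant.

*Proof:* It suffices to treat $\varepsilon\ne0$. Put $a=P+Q$ and $d=\Pi(\hat u)-V\hat u$, and write $|\hat u|=\sqrt{\hat u^2}$. Since $a\circ V\hat u=P\circ\hat u$,

$$4a\circ d=2a\circ|\hat u|-2u\circ\hat u=\varepsilon^2e+(u-\hat u)^2-(a-|\hat u|)^2=O(\delta^2).$$

We have $a_j\ge\theta/2$ whenever $\omega_j(\hat u)\ne0$, and hence $a_0\ge\theta/4$. This bounds every component of $d$ in the spectral frame of $u$, except the one along a vector $c_j$ with $\omega_j(\hat u)=0$.

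If there is such a $j$, then $\Pi(\hat u)\in\{0,\hat u\}$. Write $\hat u=\beta_1c_1+\beta_2c_2+\hat u_\perp$. The remaining coefficient of $d$ has modulus at most $|\beta_j|$. By (2), $\beta_1\beta_2=\|\hat u_\perp\|^2\le\delta^2$, while $|\beta_{3-j}|\ge\theta-2\sqrt2\delta\ge\theta/4$. Hence $|\beta_j|\le4\delta^2/\theta$. ■

We also use the chain rule for locally Lipschitz semialgebraic functions [19, Th. 5.8], applied to the components of $\Phi$. If $(\varepsilon(t),u(t))$ is absolutely continuous, then for almost every $t$

$$\frac{d}{dt}\Phi(\varepsilon,u)=b\dot\varepsilon+V\dot u\quad\forall(b,V)\in\partial\Phi(\varepsilon,u).\tag{5}$$

The notation $f_1\lesssim f_2$ means that $f_1\le Cf_2$ near the reference point, with $C$ independent of the point and of the choice of $(b,V)$. The positive constants $C$ and $c$ may change from line to line.

## III. Model and Stability Analysis

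Write $y(x)=-g(x)$, $A(x)=Jy(x)$, $w=(\mu,\lambda)$, and

$$L(x,w)=F(x)+\nabla h(x)\mu+\nabla g(x)\lambda.$$

The KKT system of (1) is $L(x,w)=0$, $h(x)=0$, and $\mathcal K\ni y(x)\perp\lambda\in\mathcal K$. For $z=(\varepsilon,x,w)$, put

$$u=y(x)-\lambda,\qquad s=y(x)-\Phi(\varepsilon,u),\qquad S(z)=\big(\varepsilon,L(x,w),h(x),s\big),$$

and $\Psi=\frac12\|S\|^2$. The zeros of $S$ are the points $(0,x,w)$ for which $(x,w)$ is a KKT point. The network of [1] is $\dot z=-\rho\nabla\Psi(z)$. By rescaling time, we take $\rho=1$.

Without strict complementarity, $\Psi$ can be nondifferentiable on the hyperplane $\varepsilon=0$ arbitrarily near a solution. We therefore understand the network in the sense of Filippov:

$$\dot z(t)\in-\partial\Psi(z(t))\quad\text{for almost every }t.\tag{6}$$

Here $\partial\Psi(z)$ is the convex hull of the limits of gradients taken at points with $\varepsilon\ne0$. It consists of the vectors $v=W^{\mathrm T}S(z)$, where $(b,V)\in\partial\Phi(\varepsilon,u)$ and

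$$Wd=\big(d_\varepsilon,\ JL(x,w)(d_x,d_w),\ Jh(x)d_x,\ (I-V)A(x)d_x+Vd_\lambda-bd_\varepsilon\big).$$

With $r=L(x,w)$, the components of $v$ are

$$\begin{aligned}v_\varepsilon&=\varepsilon-\langle b,s\rangle,& v_x&=(J_xL)^{\mathrm T}r+\nabla h(x)h(x)+A(x)^{\mathrm T}(I-V)s,\\ v_\mu&=Jh(x)r,& v_\lambda&=Vs-A(x)r.\end{aligned}\tag{7}$$

The mapping $\partial\Psi$ is upper semicontinuous with nonempty compact convex values. Hence trajectories exist and can be continued as long as they stay bounded. Our statements apply to all maximal trajectories. By (5), each of them satisfies

$$\frac d{dt}\Psi(z(t))=-\|\dot z(t)\|^2\quad\text{for almost every }t.\tag{8}$$

Fix a KKT point $(x^*,w^*)$, and put $z^*=(0,x^*,w^*)$, $y^*=y(x^*)$, and $A=A(x^*)$. The multiplier set is

$$\Lambda=\{w\in\mathcal F\mid L(x^*,w)=0\},\qquad\mathcal F=\mathbb R^l\times\big(\mathcal K\cap\{y^*\}^\perp\big).$$

Throughout, we use the abbreviations

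$$Z=\{0\}\times\{x^*\}\times\Lambda,\qquad\xi=x-x^*,\qquad N=\|S(z)\|,\qquad D=\operatorname{dist}(z,Z).$$

Since $S$ is locally Lipschitz and vanishes on $Z$, we have $\|v\|\lesssim N\lesssim D$.

*Definition 1:* Let $q\ge1$. Property $\mathrm R(q)$ holds if there are $C,c>0$ and a neighborhood of $z^*$ such that every trajectory starting there exists for all $t\ge0$, converges to some $z_\infty\in Z$, and satisfies

$$\|z(t)-z_\infty\|\le\begin{cases}C\exp(-ct)\,D(z(0)),&q=1,\\ Ct^{-1/(4q-4)},&q>1,\end{cases}\qquad t>0.\tag{9}$$

Exponential stability of $z^*$ in the usual sense is $\mathrm R(1)$ together with $\Lambda=\{w^*\}$. The first part of the next lemma is the classical argument of Łojasiewicz; compare [13].

*Lemma 3:*

1) Suppose that, for some $\alpha\in(0,1]$,
$$N^{2-\alpha}\lesssim\|v\|\quad\forall v\in\partial\Psi(z).\tag{10}$$
Then $z^*$ is Lyapunov stable, and trajectories starting near it converge to zeros of $S$, with $\|z(t)-z_\infty\|\le CN(t)^\alpha$. Moreover, $N(t)\le\exp(-ct)N(0)$ if $\alpha=1$, and $N(t)\le Ct^{-1/(2-2\alpha)}$ if $\alpha<1$.
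2) Suppose that all trajectories starting near $z^*$ exist for all time and that $D(z(t))$ is bounded by the right side of (9). Then $D^{2q-1}\lesssim N$.

*Proof:* While a trajectory stays near $z^*$ and $N>0$, (8) and (10) give

$$\frac d{dt}N^\alpha\le-c\|\dot z\|,\qquad\dot N\le-cN^{3-2\alpha}.$$

If $N$ reaches zero, the trajectory is constant afterward by (8). The first inequality bounds the length traveled after time $t$ by $N(t)^\alpha/c$. Thus a trajectory starting sufficiently near $z^*$ stays in any prescribed neighborhood and converges. Integrating the second inequality completes the proof of 1).

For 2), let $D_0=D(z(0))>0$. We have $D(z(T))\le D_0/2$ for $T=C'D_0^{4-4q}$, where $C'$ is a sufficiently large constant. By the Cauchy–Schwarz inequality and (8),

$$D_0^2/4\le\|z(T)-z(0)\|^2\le T\,\Psi(z(0)).$$

This is the required bound at $z(0)$. ■

We call $\Lambda$ *locally polyhedral* at $w^*$ if it coincides with a convex polyhedron near $w^*$. This holds at every point of the relative interior of $\Lambda$, and in particular when the multiplier is unique.

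*Theorem 1:* Suppose that $\Lambda$ is locally polyhedral at $w^*$. Then $\mathrm R(1)$ holds if and only if $D\lesssim N$.

We test the gradient against the direction to a solution, as is done for sharp semismooth problems in [20]. The nearest solution may have small nonzero spectral values, so we first move it to a suitable face of $\Lambda$.

*Proof:* Necessity follows from Lemma 3. Suppose that $D\lesssim N$. The zeros of $S$ near $z^*$ then lie in $Z$, so it suffices to prove (10) with $\alpha=1$. If this fails, there are $z_k\to z^*$ and $v_k=W_k^{\mathrm T}S(z_k)$ with $N_k>0$ and $\|v_k\|=o(N_k)$.

The intersection of $\Lambda$ with a small cube centered at $w^*$ is a polytope. Denote its vertices by $w^j$, and write the projection of $w_k$ onto $\Lambda$ as a convex combination $\sum_jt_{kj}w^j$. Along a subsequence, each ratio $t_{kj}/D_k$ is bounded or tends to infinity. The set $\mathcal I$ of indices of the second kind is nonempty. Put

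$$\hat w_k=\frac{\sum_{j\in\mathcal I}t_{kj}w^j}{\sum_{j\in\mathcal I}t_{kj}},\qquad\hat z_k=(0,x^*,\hat w_k),\qquad t_k=\min_{j\in\mathcal I}t_{kj}.$$

Then $\hat z_k\in Z$, $\|z_k-\hat z_k\|=O(D_k)$, and $D_k=o(t_k)$.

Let $\lambda^\circ=\sum_{j\in\mathcal I}\lambda^j$. Both $\hat\lambda_k-t_k\lambda^\circ$ and $\lambda^\circ-\hat\lambda_k$ belong to $\mathcal K$. By monotonicity, each spectral value of $\hat\lambda_k$ is zero or at least $ct_k$. By complementarity, the nonzero spectral values of $\hat u_k=y^*-\hat\lambda_k$ are, up to sign, those of $y^*$ and $\hat\lambda_k$, and $\Pi(\hat u_k)=y^*$. Lemma 2, applied to the nonzero blocks of $\hat u_k$, gives

$$y^*-V_k\hat u_k=O(D_k^2/t_k)=o(D_k).$$

By Lemma 1, the last component of $W_k(z_k-\hat z_k)$ is

$$(I-V_k)(y(x_k)-y^*)+V_k(\lambda_k-\hat\lambda_k)-\varepsilon_kb_k+o(D_k)=s_k-(y^*-V_k\hat u_k)+o(D_k).$$

The other components of $S$ are $C^1$. Therefore $W_k(z_k-\hat z_k)=S(z_k)+o(D_k)$, and

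$$\langle v_k,z_k-\hat z_k\rangle=N_k^2+o(N_kD_k).$$

The left side is $o(N_kD_k)$. This contradicts $D_k\lesssim N_k$. ■

## IV. Second-Order Sufficient Condition and Convergence Theorem

Let $B=\{i\mid y_i^*\in\operatorname{bd}\mathcal K^{m_i}\setminus\{0\}\}$. For $i\in B$, (3) gives $\lambda_i^*=\sigma_iRy_i^*$ with $\sigma_i\ge0$. Put $H=J_xL(x^*,w^*)$ and

$$\Theta(d)=\langle Hd,d\rangle-\sum_{i\in B}\sigma_i\langle(Ad)_i,R(Ad)_i\rangle,\qquad\mathcal T=T_{\mathcal K}(y^*)\cap\{\lambda^*\}^\perp,$$

where $T_{\mathcal K}$ denotes the tangent cone. The cone $\mathcal T$ is the product of its blocks $\mathcal T_i$.

*Definition 2:* The *SOSC* holds if $\Theta(d)>0$ for all $d\ne0$ with $Jh(x^*)d=0$ and $Ad\in\mathcal T$. The *strong SOSC* holds if the same is true with $\operatorname{span}\mathcal T$ in place of $\mathcal T$.

The curvature term is that of [6]. Under the other assumptions of [1, Th. 3], our SOSC is the condition used there, with the curvature term as evaluated in its proof. By (2), the strong SOSC holds whenever $H$ is positive definite.

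*Definition 3:* Let $q\ge1$. The multiplier error bound $\mathrm E(q)$ holds if

$$\operatorname{dist}(w,\Lambda)^q\lesssim\|L(x^*,w)\|\quad\text{for }w\in\mathcal F\text{ near }w^*.$$

This condition involves only the values of the data and the first derivatives of the constraints at $x^*$. Let $\bar p\le p$ be the number of blocks $i$ such that $m_i\ge3$, $y_i^*=0$, and no multiplier has $\lambda_i\in\operatorname{int}\mathcal K^{m_i}$. The following consequence of facial reduction is known [21], [22]. We include its short proof.

*Lemma 4:* $\mathrm E(2^{\bar p})$ always holds.

*Proof:* The set $\mathcal F$ is the product of a polyhedral cone and second-order cones of dimension at least three. We prove the bound on bounded subsets of any such product, by induction on the number $\bar p$ of second-order factors whose interior is missed by $\Lambda$. Let $\mathcal P$ be the polyhedron defined by the polyhedral factor and the equation $L(x^*,\cdot)=0$. For $w\in\mathcal F$, Hoffman's lemma gives $\operatorname{dist}(w,\mathcal P)\le C\eta$, where $\eta=\|L(x^*,w)\|$.

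If $\bar p=0$, averaging gives a point $w^\circ\in\Lambda$ interior to all second-order factors. Moving the projection of $w$ onto $\mathcal P$ a fraction $O(\eta)$ of the way to $w^\circ$ produces a point of $\Lambda$.

If $\bar p>0$, separation gives a nonzero $\zeta$ in the product of the second-order factors with $\langle\zeta,\cdot\rangle\le0$ on $\mathcal P$. Choose $i$ with $\zeta_i\ne0$. Then $0\le\langle\zeta_i,\lambda_i\rangle\le C\eta$. By (2), $\lambda_i$ is within $O(\sqrt\eta)$ of $\mathcal K^{m_i}\cap\{\zeta_i\}^\perp$, which is a ray or $\{0\}$. Replacing the $i$th factor by this face preserves $\Lambda$ and lowers $\bar p$ by one. The projection of $w$ onto the new product has residual $O(\sqrt\eta)$, and the induction hypothesis applies to it. ■

The next two lemmas relate $\mathrm E(q)$ to the KKT residual. For $q=1$, the resulting error bound is known for optimization problems [11], [12], and our treatment of the curvature term is close to that of [12, Th. 3.1].

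*Lemma 5:* Under the SOSC, there is $c>0$ with the following property. Let $x$ be near $x^*$, let $w$ and $\hat w\in\mathcal F$ be near $w^*$, and let $Y$ be near $y^*$, with $\mathcal K\ni Y\perp\lambda\in\mathcal K$. Put $\Delta=(h(x),Y-y(x))$. Then

$$c\|\xi\|^2\le\langle L(x,w)-L(x^*,\hat w),\xi\rangle-\langle\Delta,w-\hat w\rangle+\|\Delta\|^2/c.\tag{11}$$

*Proof:* By Taylor expansion, the first two terms on the right add up to $\langle H\xi,\xi\rangle+\Gamma+o(\|\xi\|^2)$, where

$$\Gamma=-\langle Y-y^*,\lambda-\hat\lambda\rangle=\langle Y,\hat\lambda\rangle+\langle y^*,\lambda\rangle.$$

Each block contributes a nonnegative amount $\Gamma_i$ to $\Gamma$.

Suppose that (11) fails with $c=1/k$ along a sequence converging to the reference point. Then $\xi\ne0$, $\Delta=o(\|\xi\|)$, and $\Gamma=O(\|\xi\|^2)$. We may assume that $\xi/\|\xi\|\to d$, and then

$$\langle Hd,d\rangle+\limsup\Gamma/\|\xi\|^2\le0.$$

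We have $Jh(x^*)d=0$ and $(Y-y^*)/\|\xi\|\to Ad\in T_{\mathcal K}(y^*)$. Since $0\le\langle Y-y^*,\hat\lambda\rangle\le\Gamma$, it follows that $Ad\in\mathcal T$.

For $i\in B$, (3) gives $\lambda_i=\sigma RY_i$ and $\hat\lambda_i=\hat\sigma Ry_i^*$, with nonnegative $\sigma,\hat\sigma\to\sigma_i$. Because $\langle Y_i,RY_i\rangle\ge0=\langle y_i^*,Ry_i^*\rangle$,

$$\Gamma_i=(\sigma+\hat\sigma)\langle Y_i,Ry_i^*\rangle\ge-\frac{\sigma+\hat\sigma}2\langle Y_i-y_i^*,R(Y_i-y_i^*)\rangle.$$

Dividing by $\|\xi\|^2$ and passing to the limit yields $\Theta(d)\le0$, a contradiction. ■

*Lemma 6:* Under the SOSC,

$$\|\xi\|^2\lesssim ND.\tag{12}$$

In particular, the zeros of $S$ near $z^*$ lie in $Z$. Moreover, for each $q\ge1$, $\mathrm E(q)$ is equivalent to

$$D^{2q-1}\lesssim N.\tag{13}$$

*Proof:* Put $Y=\Pi(u)$ and $\lambda'=Y-u$. These vectors are complementary, and $\lambda'-\lambda=Y-y(x)=O(N)$. Apply Lemma 5 to $(\mu,\lambda')$, with $\hat w$ the projection of $w$ onto $\Lambda$. Since $\|\xi\|+N\lesssim D$, we obtain (12).

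Assume $\mathrm E(q)$. In each block $i\in B$, replace $\lambda_i'=\sigma RY_i$ by $\sigma Ry_i^*$. This gives a point $w''\in\mathcal F$ with $\|w''-w\|+\|L(x^*,w'')\|\lesssim\|\xi\|+N$. Hence

$$D^q\lesssim\|\xi\|+N\lesssim\sqrt{ND},\tag{14}$$

which proves (13).

Conversely, suppose that $\mathrm E(q)$ fails. There is a sequence of points $\hat w\in\mathcal F$ tending to $w^*$ such that

$$\delta=\operatorname{dist}(\hat w,\Lambda)>0,\qquad0<\eta=\|L(x^*,\hat w)\|=o(\delta^q).$$

Put $\kappa=\eta\delta^{q-2}$, so that $\kappa\to0$. Consider the variational inequality for the continuous map

$$(x,w)\mapsto\big(L(x,w),\ (-h(x),y(x))+\kappa(w-\hat w)\big)$$

on the compact convex set defined by $\|\xi\|\le\sqrt{\eta\delta}$, $\|w-\hat w\|\le\delta/2$, and $\lambda\in\mathcal K$. It has a solution by Brouwer's theorem. At a solution there are $\kappa_1\ge0$, $\kappa_2\ge\kappa$, and $Y\in\mathcal K$ with $Y\perp\lambda$ such that

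$$L(x,w)=-\kappa_1\xi,\qquad\Delta=(h(x),Y-y(x))=\kappa_2(w-\hat w).$$

Here $\kappa_1=0$ if the first ball constraint is inactive, and $\kappa_2=\kappa$ if the second is inactive.

Since $\langle Y-y^*,\lambda-\hat\lambda\rangle\le0$, we have $\langle\Delta,w-\hat w\rangle\lesssim\|\xi\|\|w-\hat w\|$. Thus $\|\Delta\|\lesssim\|\xi\|=o(\delta)$. It follows that $Y\to y^*$, and that $\kappa_2\to0$ whether or not the second constraint is active. Lemma 5 now gives

$$c\|\xi\|^2+\tfrac12\kappa\|w-\hat w\|^2\le\eta\|\xi\|.$$

Hence $\|\xi\|\le\eta/c=o(\sqrt{\eta\delta})$ and $\|w-\hat w\|^2\le2\eta^2/(c\kappa)=o(\delta^2)$. Both ball constraints are therefore eventually inactive. Since $Y=\Pi(Y-\lambda)$, the point $z=(0,x,w)$ satisfies

$$N\lesssim\|\Delta\|\le\kappa\delta=o(\delta^{2q-1}),\qquad D\ge\delta/2.$$

Thus (13) fails. ■

We now bound the gradient from below. The first bound needs no assumption on the multiplier set.

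*Lemma 7:* Under the strong SOSC, $N^2\lesssim D\|v\|$ for all $v\in\partial\Psi(z)$.

*Proof:* Put $G=\|v\|$, $s'=(I-V)s$, and $E=\langle Vs,s'\rangle\ge0$. From (7),

$$\langle J_xL(x,w)r,r\rangle+E=\langle r,v_x\rangle-\langle h(x),v_\mu\rangle+\langle s',v_\lambda\rangle\lesssim NG.\tag{15}$$

*Step 1:* We show that $\|r\|^2\lesssim NG$. Otherwise, $r\ne0$ and $NG=o(\|r\|^2)$ along a sequence $z\to z^*$. Since $\|r\|\le N$, we have $G=o(\|r\|)$. We may assume that $r/\|r\|\to d$ and $(b,V)\to(b_*,V_*)\in\partial\Phi(0,y^*-\lambda^*)$. By (7), $Jh(x^*)d=0$ and $Vs/\|r\|\to a:=Ad$.

Because $V\succeq0$, every fixed $\zeta\in\mathbb R^m$ satisfies

$$\langle s,Vs\rangle/\|r\|^2\ge2\langle Vs/\|r\|,\zeta\rangle-\langle\zeta,V\zeta\rangle.$$

Together with $E=\langle s,Vs\rangle-\|Vs\|^2$ and (15), this gives

$$\langle Hd,d\rangle+2\langle a,\zeta\rangle-\langle\zeta,V_*\zeta\rangle-\|a\|^2\le0\quad\forall\zeta.$$

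Consequently $a\perp\ker V_*$, so we can choose $\zeta$ with $V_*\zeta=a$. With $a'=(I-V_*)\zeta$, we obtain

$$\langle Hd,d\rangle+\sum_i\langle a_i,a_i'\rangle\le0,\qquad\langle a_i,a_i'\rangle\ge0.\tag{16}$$

There are three kinds of blocks.

*Case I:* $\lambda_i^*=0$. Then $\operatorname{span}\mathcal T_i=\mathbb R^{m_i}$, and the block contributes no curvature term to $\Theta$.

*Case II:* $\lambda_i^*\ne0$ and $y_i^*=0$. Lemma 1 gives $\lambda_i^*\circ a_i=0$. Thus $a_i=0$ if $\lambda_i^*$ is an interior point, and $a_i$ is a multiple of $R\lambda_i^*$ otherwise. In both situations, $a_i\in\operatorname{span}\mathcal T_i$.

*Case III:* $\lambda_i^*\ne0$ and $y_i^*\ne0$. Then $i\in B$ and $\mathcal T_i=\{\lambda_i^*\}^\perp$. By (4), $V_*$ has eigenvalue $0$ on $\lambda_i^*$, eigenvalue $1$ on $y_i^*$, and eigenvalue $1/(1+\sigma_i)$ on their orthogonal complement. Hence $a_i\in\mathcal T_i$, and (2) gives

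$$\langle a_i,a_i'\rangle=\sigma_i\|(a_i)_\perp\|^2=-\sigma_i\langle a_i,Ra_i\rangle.$$

Thus $Ad\in\operatorname{span}\mathcal T$, and (16) implies $\Theta(d)\le0$. This contradiction proves the claim.

Now (15) gives $E\lesssim NG$, and Lemma 1 gives $|\langle b,s\rangle|\le\sqrt{pE}$. Using (7) and $G\lesssim N$, we conclude that

$$\|r\|+\|Vs\|+|\langle b,s\rangle|+|\varepsilon|\lesssim\sqrt{NG}.\tag{17}$$

*Step 2:* We construct a vector $\zeta$, depending continuously on $(\varepsilon,u)$, such that

$$\|\zeta\|\lesssim\|P-y^*\|,\qquad\|(I-V)y^*-V\zeta\|\lesssim\varepsilon^2+\|P-y^*\|^2.\tag{18}$$

By continuity and convexity, it suffices to verify (18) for $\varepsilon\ne0$. For $i\notin B$, take $\zeta_i=0$. In such a block, either $y_i^*=0$, or $y_i^*$ is an interior point and $I-V=O(\varepsilon^2)$ by (4).

For $i\in B$, we have $\bar u_i\ne0$ near $z^*$, so the spectral frame of $u_i$ is continuous. Write $y_i^*=\beta_1c_1+\beta_2c_2+y_\perp$ in this frame. Both $\beta_2$ and $\omega_2(u_i)$ tend to $2y_{i0}^*>0$. Since $P_i\in\operatorname{span}\{c_1,c_2\}$, we have $\|y_\perp\|\le\|P_i-y_i^*\|$, and (2) gives $\beta_1=O(\|y_\perp\|^2)$. By (4),

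$$(I-V)c_2=O(\varepsilon^2),\qquad(I-V)y_\perp=(Q_{i0}/P_{i0})Vy_\perp.$$

The choice $\zeta_i=(Q_{i0}/P_{i0})y_\perp$ proves (18).

By (12), $|\varepsilon|+\|P-y^*\|\lesssim N+\|\xi\|\lesssim\sqrt{ND}$. Therefore (17) and (18) give

$$|\langle s',y^*\rangle|\lesssim N\sqrt{GD}+N^2D.\tag{19}$$

*Step 3:* By (7), Taylor expansion, and $y(x)=s+P$,

$$\langle v_x-(J_xL)^{\mathrm T}r,\xi\rangle=\|h(x)\|^2+\langle s',s+P-y^*\rangle+O(N\|\xi\|^2).$$

The left side is $O(N\sqrt{GD})$ by (12) and (17). On the right, $\langle s',s\rangle\ge\|s'\|^2$, and Lemma 1 and (17) give $\langle s',P\rangle=\varepsilon\langle b,s\rangle/2=O(NG)$. Using (19) and $G\lesssim D$, we find that

$$\|h(x)\|^2+\|s'\|^2\lesssim N\sqrt{GD}+N^2D.$$

Together with (17) and $s=Vs+s'$, this yields $N^2\lesssim N\sqrt{GD}+N^2D$. For small $D$, the last term can be absorbed into the left side, and the lemma follows. ■

When only the SOSC holds, we use the following smoothness assumption.

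**(L)** The derivative of $F$ and the second derivatives of $h$ and $g$ are Lipschitz near $x^*$.

Under (L), the Taylor remainders are small relative to $N$ by (12). This allows us to adapt the usual semialgebraic curve argument (compare [14], [15]) to data that are not semialgebraic. We use two standard facts [23]. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic curve has a convergent Puiseux expansion at $0^+$. Inspecting the leading term of such a curve $f$ shows that, for $\beta>0$,

$$\|f(\tau)\|\le C\tau^\beta\quad\Longrightarrow\quad\limsup_{\tau\downarrow0}\tau^{1-\beta}\|f'(\tau)\|\le\beta C.\tag{20}$$

*Lemma 8:* Under the SOSC and (L), inequality (10) holds for some $\alpha\in(0,1]$. If, in addition, $\Lambda=\{w^*\}$ and $\mathrm E(q)$ holds for a rational $q$, one can take $\alpha=1/(2q-1)$.

*Proof:* Write $(L,h,y)=\Xi+\chi$, where $\Xi$ is the polynomial map

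$$\Xi(x,w)=\big(L(x^*,w)+J_xL(x^*,w)\xi,\ Jh(x^*)\xi,\ y^*+A\xi\big).$$

Put $X_1=J_x\chi$ and $X_2=J_w\chi$. By (L) and (12), there is $M$ such that, near $z^*$,

$$\|\chi\|+\|X_2\|\le M\|\xi\|^2,\qquad\|X_1\|\le M\|\xi\|,\qquad\|\xi\|^2\le MN\|z-z^*\|.\tag{21}$$

Choose $0<\delta<1/(4M^2)$ so that (21) holds for $\|z-z^*\|\le\delta$.

Now regard $\chi,X_1,X_2$ as independent variables. For a tuple $(z,\chi,X_1,X_2,b,V)$, define $u,S,N,W,v$ by the formulas of Section III, using $\Xi(x,w)+\chi$ for $(L,h,y)$ and $J\Xi(x,w)+(X_1,X_2)$ for its Jacobian. Let $\Omega$ be the set of tuples satisfying (21), $\|z-z^*\|\le\delta$, and $(b,V)\in\partial\Phi(\varepsilon,u)$. This set is compact and semialgebraic. It contains every tuple produced by the actual data with $\|z-z^*\|\le\delta$. It is therefore enough to bound

$$\psi(\tau)=\min\{\|v\|\mid\text{the tuple lies in }\Omega,\ N=\tau\}$$

from below. This function is defined for all small $\tau>0$.

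Select a semialgebraic curve of minimizers, parametrized by $\tau$. Its Puiseux expansion gives $z(\tau)-z(0^+)=O(\tau^\alpha)$ for some $\alpha\in(0,1]$, and hence $z'=O(\tau^{\alpha-1})$. By (21),

$$\|\xi\|\le\sqrt{M\delta\tau},\qquad\|\chi\|+\|X_2\|\le M^2\delta\tau.$$

Applying (20) to $\xi$ and $\chi$, we obtain

$$\limsup_{\tau\downarrow0}\|\chi'-X_1\xi'-X_2w'\|\le M^2\delta+\tfrac12M^2\delta<\tfrac12.$$

By (5), for almost every $\tau$, the vector $S'-Wz'$ is obtained from $\chi'-X_1\xi'-X_2w'$ by adding a zero first component and multiplying the last component by $I-V$. Its norm is therefore at most $1/2$ when $\tau$ is small. Differentiating $\|S\|^2=\tau^2$ gives

$$\tau=\langle S,S'\rangle\le\psi(\tau)\|z'\|+\tau/2.$$

Thus $\psi(\tau)\ge c\tau^{2-\alpha}$ for almost all small $\tau$. Since a semialgebraic function is continuous on some interval $(0,\tau_0)$, the bound holds for all small $\tau$. This proves (10).

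Under the additional assumptions, Lemma 6 allows us to add the semialgebraic condition $\|z-z^*\|^{2q-1}\le MN$ to (21). Then $z(\tau)-z^*=O(\tau^{1/(2q-1)})$, which gives the stated value of $\alpha$. ■

We can now prove the main result. All its rates are uniform over the trajectories starting in a neighborhood of $z^*$.

*Theorem 2:* Suppose that the SOSC holds at the KKT point $(x^*,w^*)$.

1) If (L) holds, then $z^*$ is Lyapunov stable, all equilibria of (6) near $z^*$ belong to $Z$, and $\mathrm R(q)$ holds for some $q$. Moreover, there is $\gamma>1/4$ such that $\|x(t)-x^*\|\le Ct^{-\gamma}$.
2) For every $q\ge1$, $\mathrm R(q)$ implies $\mathrm E(q)$.
3) Conversely, $\mathrm E(q)$ implies $\mathrm R(q)$ and Lyapunov stability in each of the following cases:

   a) the strong SOSC holds;

   b) (L) holds, $\Lambda=\{w^*\}$, and $q$ is rational;

   c) $q=1$ and $\Lambda$ is locally polyhedral at $w^*$.

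   In cases a) and b) with $q>1$, it also implies
   $$\|x(t)-x^*\|\le Ct^{-q/(4q-4)}.\tag{22}$$
4) In case a) or b), if $q>1$ is the least order for which $\mathrm E(q)$ holds, then neither of the decay exponents in (9) and (22) can be increased.

*Proof:* Statement 2) follows from Lemmas 3 and 6. Case c) follows from Lemma 6 and Theorem 1, since $\mathrm R(1)$ implies Lyapunov stability.

In the remaining cases of 1) and 3), inequality (10) holds with $\alpha=1/(2q-1)$. In case a), Lemmas 6 and 7 give $N^2\lesssim D\|v\|\lesssim N^\alpha\|v\|$. In case b), we use Lemma 8. For 1), we take $\alpha$ from Lemma 8, decrease it if necessary so that $\alpha<1$, and define $q$ accordingly.

By (10), the equilibria near $z^*$ are zeros of $S$, and these lie in $Z$ by Lemma 6. Lemma 3 and $N\lesssim D$ now give Lyapunov stability and $\mathrm R(q)$. If $q>1$, Lemma 3 gives, more precisely,

$$N(t)\le Ct^{-(2q-1)/(4q-4)},\qquad D(z(t))\le Ct^{-1/(4q-4)}.\tag{23}$$

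Then (12) yields (22). Since $q/(4q-4)>1/4$, this proves 1) and 3).

For 4), a larger exponent in (9) would give $\mathrm R(q')$ for some $1<q'<q$, contrary to 2). Suppose that (22) holds with a larger exponent. Since $2q-1>q$, (14) and (23) then give $D(z(t))\le Ct^{-1/(4q'-4)}$ for some $1<q'<q$. Lemmas 3 and 6 imply $\mathrm E(q')$, again a contradiction. ■

Recall that the SRCQ is the condition

$$\begin{pmatrix}Jh(x^*)\\A\end{pmatrix}\mathbb R^n+\big(\{0\}\times\mathcal T\big)=\mathbb R^l\times\mathbb R^m.\tag{24}$$

Constraint nondegeneracy implies (24), because $\mathcal T$ contains the lineality space of $T_{\mathcal K}(y^*)$.

*Corollary 1:* Suppose that the SOSC holds. The following statements do not require (L).

1) The equilibrium $z^*$ is exponentially stable in the usual sense if and only if the SRCQ holds.
2) Suppose that $\lambda_i^*\in\operatorname{int}\mathcal K^{m_i}$ whenever $m_i\ge3$ and $y_i^*=0$. Then $\mathrm R(1)$ holds. This covers strict complementarity, and it covers every problem in which all $m_i\le2$.
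3) Under the strong SOSC, $\mathrm R(2^{\bar p})$ holds.

*Proof:* By Theorem 2, the stability in 1) is equivalent to $\Lambda=\{w^*\}$ together with $\mathrm E(1)$. These two conditions say that $\|w-w^*\|\lesssim\|L(x^*,w)\|$ on $\mathcal F$ near $w^*$. Equivalently,

$$T_{\mathcal F}(w^*)\cap\ker J_wL(x^*,w^*)=\{0\}.$$

Up to the sign of the $\lambda$ component, the cone on the left is the polar of the convex cone on the left of (24). This proves 1); compare [11].

In 2), $\mathcal F$ and hence $\Lambda$ are locally polyhedral at $w^*$, and $\bar p=0$. Lemma 4 and case c) of Theorem 2 apply. Statement 3) follows from Lemma 4 and case a). ■

## V. Examples

The first example shows that exponential stability does not require nonsingularity.

*Example 1:* Let $F(x)=x$ and $y(x)=(x,x)\in\mathcal K^n\times\mathcal K^n$, with no equality constraints. At $x^*=0$ and $\lambda^*=0$, both strict complementarity and nondegeneracy fail. The limiting Jacobian $W$ corresponding to $(b,V)=(0,0)$ has repeated rows and is singular. However, the SOSC and (24) hold, so $z^*$ is exponentially stable.

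The second example shows that the order $2^{\bar p}$ and the constant $1/4$ are sharp.

*Example 2:* Let $\mathcal K=(\mathcal K^3)^p$ and $n=2p$, with no equality constraints. For $\lambda_i=(\lambda_{i0},\lambda_{i1},\lambda_{i2})$, put $\lambda_i^\pm=\lambda_{i0}\pm\lambda_{i1}$. Then $\lambda_i\in\mathcal K^3$ means that $\lambda_i^\pm\ge0$ and $\lambda_i^+\lambda_i^-\ge\lambda_{i2}^2$. Define

$$\mathcal M\lambda=\big(\lambda_i^+,\ \lambda_i^--\lambda_{i-1,2}\big)_{i=1}^p,\qquad\lambda_{0,2}:=0,$$

and let

$$\lambda_i^*=(\tfrac12,\tfrac12,0),\qquad F(x)=x+\mathcal M\lambda^*,\qquad y(x)=\mathcal M^{\mathrm T}x.$$

Then $L(x,\lambda)=x-\mathcal M(\lambda-\lambda^*)$, and the strong SOSC holds at $(0,\lambda^*)$.

By Lemma 4, $\mathrm E(2^p)$ holds. On the other hand, the point of $\mathcal K$ given by

$$\lambda_i^+=1,\qquad\lambda_{i2}=\tau^{2^{p-i}},\qquad\lambda_i^-=\lambda_{i2}^2$$

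has residual $\tau^{2^p}$. Solving $\mathcal M\lambda=\mathcal M\lambda^*$ block by block shows that $\Lambda=\{\lambda^*\}$, so this point is at distance at least $\tau$ from $\Lambda$. The least order is therefore $2^p$. By Theorem 2, the optimal uniform rates for $z(t)$ and $x(t)$ are, respectively,

$$t^{-1/(2^{p+2}-4)}\qquad\text{and}\qquad t^{-1/(4-2^{2-p})}.$$

For one cone, these are $t^{-1/4}$ and $t^{-1/2}$. As $p\to\infty$, the primal exponent decreases to $1/4$.

The last example shows that the additional hypotheses in part 3) of Theorem 2, and local polyhedrality in Theorem 1, cannot simply be omitted.

*Example 3:* Let $\mathcal K=\mathcal K^1\times\mathcal K^3$ and

$$F(x)=(2x_2,\ 1-2x_1,\ 1),\qquad h(x)=x_1,\qquad y(x)=(x_1+x_2;\ x_3,x_2,0).$$

The map $F$ is affine and monotone, and $(0,1,2)$ is strictly feasible. Writing $\lambda=(\nu;\zeta_0,\zeta_1,\zeta_2)$, we have

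$$L(x,w)=(2x_2+\mu-\nu,\ 1-2x_1-\nu-\zeta_1,\ 1-\zeta_0).$$

At $x^*=0$, the multiplier set is

$$\Lambda=\{w\mid\zeta_0=1,\ \zeta_1^2+\zeta_2^2\le1,\ \mu=\nu=1-\zeta_1\}.$$

Take $\mu^*=\nu^*=0$ and $\zeta^*=(1,1,0)$. A direction in Definition 2 for the SOSC satisfies $d_1=0$, $d_2\ge0$, and $d_3=-d_2\ge0$, so it is zero and the SOSC holds. Also $\bar p=0$. Lemmas 4 and 6 give $\mathrm E(1)$ and $D\lesssim N$.

Nevertheless, $\mathrm R(1)$ fails. For small $\tau>0$, define $z_\tau$ by

$$\varepsilon=0,\qquad x=(2\tau,0,0),\qquad\mu=\nu=\tau,\qquad\zeta=(1+\tau,\ 1-6\tau,\ \sqrt{18\tau}).$$

The scalar block of $u$ equals $\tau$. The other block is $-\zeta$, with spectral values $-2+O(\tau)$ and $2\tau+O(\tau^2)$. Direct calculation gives $b=0$, $Vs=s$, and

$$r=(0,\tau,-\tau),\qquad h(x)=2\tau,\qquad s=(\tau;-\tau,\tau,0)+O(\tau^{3/2}).$$

By (7), $v_\varepsilon=0$, $v_x=0$, $v_\mu=0$, and $v_\lambda=O(\tau^{3/2})$. Moreover, $D(z_\tau)\lesssim N\lesssim\tau$.

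On a ball of radius $c\tau$ about $z_\tau$ in the hyperplane $\varepsilon=0$, the spectral values keep their signs. There $\partial_\varepsilon\Psi=0$, and $\Psi$ agrees with one fixed function of $(x,w)$ that is analytic near $(x^*,w^*)$. This function is obtained by replacing $\Phi$ with $u$ in the scalar block and with $\omega_2c_2$ in the other block. Its gradient has a Lipschitz constant independent of $\tau$.

By Gronwall's inequality, the trajectory from $z_\tau$ moves only $O(\tau^{3/2})$ during any fixed time $T$, and so it remains in this ball for small $\tau$. Hence $D(z(T))\ge x_1(T)\ge\tau$. Property $\mathrm R(1)$ would give $\tau\le C\exp(-cT)\tau$, which is false for large $T$.

## VI. Conclusion

We have analyzed the metric projector neural network at KKT points that satisfy the SOSC but may violate both strict complementarity and constraint nondegeneracy. With locally Lipschitz derivatives, the network is always locally convergent, and its primal decay exponent exceeds the sharp threshold $1/4$. The SRCQ is exactly the additional condition needed for exponential stability of the KKT point. Under the strong SOSC, the order of the multiplier error bound determines the worst-case rate.

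All these results are local. When only the SOSC holds and the multiplier set is not locally polyhedral, we have a necessary condition for exponential convergence but no complete criterion. Example 3 shows that such a criterion must involve more than the error bound.

## References

[1] J. Sun, W. Fu, J. H. Alcantara, and J.-S. Chen, "A neural network based on the metric projector for solving SOCCVI problem," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, no. 7, pp. 2886–2900, 2021.

[2] J. Sun, J.-S. Chen, and C.-H. Ko, "Neural networks for solving second-order cone constrained variational inequality problem," *Comput. Optim. Appl.*, vol. 51, pp. 623–648, 2012.

[3] X. Miao, J.-S. Chen, and C.-H. Ko, "A smoothed NR neural network for solving nonlinear convex programs with second-order cone constraints," *Inf. Sci.*, vol. 268, pp. 255–270, 2014.

[4] J. Sun, X.-R. Wu, B. Saheya, J.-S. Chen, and C.-H. Ko, "Neural network for solving SOCQP and SOCCVI based on two discrete-type classes of SOC complementarity functions," *Math. Problems Eng.*, Art. no. 4545064, 2019.

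[5] Y. Liu and X. Mu, "A new neural network based on smooth function for SOCCVI problems," *J. Intell. Fuzzy Syst.*, doi: 10.3233/JIFS-220972.

[6] J. F. Bonnans and H. Ramírez C., "Perturbation analysis of second-order cone programming problems," *Math. Program.*, vol. 104, pp. 205–227, 2005.

[7] Y. Wang and L. Zhang, "Properties of equation reformulation of the Karush–Kuhn–Tucker condition for nonlinear second order cone optimization problems," *Math. Methods Oper. Res.*, vol. 70, pp. 195–218, 2009.

[8] S. Pan, S. Bi, and J.-S. Chen, "Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming," *Abstr. Appl. Anal.*, Art. no. 602735, 2013.

[9] J. Ma and D. Sun, "The Aubin property for generalized equations over $C^2$-cone reducible sets," arXiv:2509.14194.

[10] C. Ding, D. Sun, and L. Zhang, "Characterization of the robust isolated calmness for a class of conic programming problems," *SIAM J. Optim.*, vol. 27, pp. 67–90, 2017.

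[11] B. S. Mordukhovich and M. E. Sarabi, "Criticality of Lagrange multipliers in variational systems," *SIAM J. Optim.*, vol. 29, pp. 1524–1557, 2019.

[12] N. T. V. Hang, B. S. Mordukhovich, and M. E. Sarabi, "Augmented Lagrangian method for second-order cone programs under second-order sufficiency," arXiv:2005.04182.

[13] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, pp. 1205–1223, 2007.

[14] D. Drusvyatskiy and A. D. Ioffe, "Quadratic growth and critical point stability of semi-algebraic functions," *Math. Program.*, vol. 153, pp. 635–653, 2015.

[15] T.-S. Pham, "Local minimizers of semi-algebraic functions from the viewpoint of tangencies," *SIAM J. Optim.*, vol. 30, pp. 1777–1794, 2020.

[16] P.-D. Hoang and H.-D. Nguyen, "On the stability and robust stability of subanalytic subgradient systems," arXiv:2612.21310.

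[17] M. Fukushima, Z.-Q. Luo, and P. Tseng, "Smoothing functions for second-order-cone complementarity problems," *SIAM J. Optim.*, vol. 12, pp. 436–460, 2002.

[18] D. Sun and J. Sun, "Semismooth matrix-valued functions," *Math. Oper. Res.*, vol. 27, pp. 150–169, 2002.

[19] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, pp. 119–154, 2020.

[20] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," *Math. Oper. Res.*, vol. 49, 2024.

[21] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, pp. 1228–1248, 2000.

[22] B. F. Lourenço, "Amenable cones: Error bounds without constraint qualifications," *Math. Program.*, vol. 186, pp. 1–48, 2021.

[23] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin, Germany: Springer, 1998.
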